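# Common Spanning Trees of Infinite Doubly-Nonnegative Matrices and Their Inverses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the negative entries in the inverse of an infinite doubly-nonnegative matrix that is irreducible, bounded and boundedly invertible on $\ell^2$. These entries always form a connected graph. Unlike in the finite case, this graph need not share a spanning tree with the graph of the matrix. Given a connected graph $G$ of bounded degree, we show that a common spanning tree exists for all such matrices banded over $G$ if and only if no subtree of $G$ has branching number above one. For vertex-transitive $G$, the condition is subexponential growth. We also determine, up to a constant factor as $h\to0$, the least condition number of a counterexample whose graph is locally finite with growth exponent at most $h$.

**Keywords and Subject Classifications:** nonnegative matrices (15B48), sign patterns (15B35), infinite graphs (05C63)

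## 1. Introduction and Problem Formulation

The inverse sign patterns of finite doubly-nonnegative matrices have been described in a sequence of studies. Fiedler [1] treated positive definite matrices with positive entries, using the Hadamard product $A\circ A^{-1}$. Roy and Xue [2] used the Perron vector to prove that the negative entries of the inverse form a connected graph whenever $A$ is irreducible, and they showed that every connected graph arises. They also found the pattern when the graph of $A$ is a tree. Shaked-Monderer [3] treated $\{+,-,0\}$ patterns and completely positive matrices, and characterized the graphs that determine the pattern. Infinite matrices of the same kind occur as covariance or precision matrices of random fields. For them there may be no Perron vector, and no trace. As far as we know, their inverse sign patterns have not been studied.

Here we show that the characterization of Roy and Xue extends to infinite matrices. We then ask whether the negative entries remain connected when only the positions with $a_{ij}>0$ are counted. For finite matrices they do, by Fiedler's theory of $A\circ A^{-1}$ [1, 4]. For infinite matrices they may not. Our main result determines the bounded-degree networks on which this can happen for a banded matrix.

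Let $V$ be a countable set. All matrices are real and act as bounded operators on $\ell^2(V)$. A symmetric matrix $A=[a_{ij}]$ is called *positive definite* if the bottom $\alpha$ of its spectrum is positive. We write $\beta=\|A\|$, $\kappa=\beta/\alpha$ and $Q=[q_{ij}]=A^{-1}$. The graph $\Gamma$ of $A$ joins distinct $i,j$ when $a_{ij}\ne0$, and the *negative-sign graph* $\Delta$ joins them when $q_{ij}<0$. Throughout, a *doubly-nonnegative* matrix is entrywise nonnegative, positive definite in this sense, and irreducible, meaning that $\Gamma$ is connected. The two graphs have a common spanning tree exactly when $\Gamma\cap\Delta$ is connected.

Let $G$ be a connected graph on $V$ with maximum degree $d<\infty$. The matrix $A$ is *banded over $G$* if, for some $R$, $a_{ij}=0$ whenever $\operatorname{dist}_G(i,j)>R$. An *exponential tree* in $G$ is a subgraph $T$ that is a tree with a root $o$, together with a function $\theta:T\to(0,1]$ such that

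$$
\theta(o)=1,\qquad \theta(v)=\sum_{w\text{ child of }v}\theta(w),\qquad \theta(v)\le c\lambda^{-|v|}\tag{1}
$$

for some $c$ and some $\lambda>1$. Here $|v|$ is the depth of $v$ in $T$. In the terminology of Lyons [5], $G$ contains an exponential tree exactly when it has a subtree of branching number greater than one.

We address three questions. 1) Which graphs occur as $\Delta$? 2) For which $G$ do $\Gamma$ and $\Delta$ share a spanning tree for every doubly-nonnegative matrix banded over $G$? 3) How ill-conditioned must $A$ be if they do not?

## 2. Results

The first question has the same answer as in [2], by an argument that needs no eigenvector.

**Theorem 1.** *A graph on $V$ is the negative-sign graph of the inverse of some doubly-nonnegative matrix if and only if it is connected.*

*Proof.* If $\Delta$ is disconnected, then $V$ can be split into two nonempty parts so that the block $Q_{12}$ is entrywise nonnegative. From $A_{11}Q_{12}+A_{12}Q_{22}=0$ we get

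$$A_{12}Q_{22}A_{12}^T=-A_{11}Q_{12}A_{12}^T .$$

The right side is entrywise nonpositive. The $i$th diagonal entry on the left is at least $\beta^{-1}$ times the squared norm of row $i$ of $A_{12}$. Hence $A_{12}=0$, contrary to irreducibility.

Conversely, enumerate the edges of a connected graph, and let $N$ be its adjacency matrix with weight $4^{-k}$ on edge $k$. Then $\|N\|\le1/3$, so $A=\sum_{k\ge0}N^k$ is positive definite and entrywise positive. Its inverse $I-N$ has the required graph. $\Box$

The following theorem is our main result.

**Theorem 2.** *Let $G$ be a connected graph of bounded degree. The graphs $\Gamma$ and $\Delta$ have a common spanning tree for every doubly-nonnegative matrix banded over $G$ if and only if $G$ contains no exponential tree.*

*If $G$ contains one, there are a doubly-nonnegative matrix banded over $G$ and a partition of $V$ into two nonempty sets such that $q_{ij}>0$ on every edge of $\Gamma$ between the two sets.*

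Two lemmas are needed. The first turns a sign condition into an inequality for a weight on the vertices, by a standard localization identity.

**Lemma 1.** *Let $A\neq A'$ be positive definite with inverses $Q,Q'$, and let $A$ have finitely many nonzero entries in each row. Suppose that*

$$(a_{ij}-a'_{ij})(q_{ij}-q'_{ij})\ge0\quad\text{for all } i,j.\tag{2}$$

*Then there is a bounded nonzero $m:V\to[0,\infty)$ such that every finitely supported $f$ satisfies*

$$\alpha\sum_i f_i^2m_i\le\frac12\sum_{i,j}|a_{ij}|\sqrt{m_im_j}\,(f_i-f_j)^2.\tag{3}$$

*A matrix $A'$ as above exists whenever $A$ is doubly nonnegative and $\Gamma\cap\Delta$ is disconnected.*

*Proof.* Put $E=Q'-Q$, $W=EA'E$ and $m_i=w_{ii}$. The matrix $W$ is positive semidefinite and nonzero, so $m$ is bounded and nonzero. Since $AEA'=A-A'$, we have $AW=(A-A')E$. By (2), this matrix has nonpositive diagonal. Therefore

$$0\ge\sum_i f_i^2(AW)_{ii}=\sum_{i,j}a_{ij}f_iw_{ij}f_j+\frac12\sum_{i,j}a_{ij}w_{ij}(f_i-f_j)^2 .$$

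The matrix $[f_iw_{ij}f_j]$ is positive semidefinite and finitely supported, so the first sum on the right is at least $\alpha\sum_i f_i^2m_i$. Using $|w_{ij}|\le\sqrt{m_im_j}$ gives (3).

For the last statement, let $J$ be diagonal with entries $+1$ on one component of $\Gamma\cap\Delta$ and $-1$ elsewhere. Put $A'=JAJ$, which differs from $A$ by irreducibility. The product in (2) equals $4a_{ij}q_{ij}\ge0$ if $J_{ii}\ne J_{jj}$, and vanishes otherwise. $\Box$

We will obtain exponential trees as limits. Fix $o$, $c$ and $\lambda>1$. Suppose that, for arbitrarily large $n$, some finite tree in $G$ satisfies (1), with the middle equation required only at depths below $n$. Since $G$ is locally finite, there is a subsequence along which the first $k$ levels stabilize and $\theta$ converges on them, for every $k$. The vertices with a positive limit form an exponential tree.

For $F\subset V$, let $\partial F$ be the set of vertices of $F$ with a $G$-neighbor outside $F$, and write $\mu(F)=\sum_{v\in F}\mu(v)$. The next lemma is a weighted relative of a theorem of Benjamini and Schramm [6]. Its proof uses a second-moment argument of the kind introduced for percolation on trees in [5].

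**Lemma 2.** *Let $G$ be infinite. Suppose that $\mu:V\to(0,\infty)$ is bounded, and that for some $C\geq1$ we have $\mu(F)\le C\mu(\partial F)$ for all finite $F$. Then $G$ contains an exponential tree.*

*Proof.* Fix $o$, and let $B$ be the set of vertices at distance less than $n$ from $o$. Give each $v\in B$ a supply $\mu(v)$ and an arc of capacity $C\mu(v)$ to each neighbor. The vertices outside $B$ are sinks. By hypothesis, the capacity leaving any $F\subset B$ is at least $\mu(F)$. The max-flow min-cut theorem therefore gives a flow $\varphi\ge0$ that carries all supplies to the sinks. After cancelling cycles, we may assume that its support has no directed cycle.

Let $g(v)$ be the outflow at $v\in B$, so that $\mu(v)\le g(v)\le dC\mu(v)$. Put $\lambda=(1-1/(dC))^{-1}>1$. The inflow at $v$ is $g(v)-\mu(v)\le g(v)/\lambda$. At a sink, define $g$ to be $\lambda$ times the inflow. Then $g\le c_0\,g(o)$ everywhere, with $c_0$ independent of $n$.

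Consider the finitely many directed paths $\sigma$ from $o$ in the support of $\varphi$, and call a path *complete* if it ends at a sink. Set

$$p(\sigma)=\prod_{(v,w)\in\sigma}\frac{\varphi(v,w)}{g(v)} .$$

Then $p(\sigma)$ is the sum of $p(\pi)$ over the complete paths $\pi$ extending $\sigma$, and $\sum_{|\sigma|=k}p(\sigma)\le1$ for each $k$.

Now let each $w\neq o$ with positive inflow independently select at most one incoming arc, choosing $(v,w)$ with probability $\lambda\varphi(v,w)/g(w)$. Call a path *open* if all of its arcs are selected. Each vertex ends at most one open path, so the open paths form a tree in $G$. A path $\sigma$ ending at $v$ is open with probability

$$r(\sigma)=\lambda^{|\sigma|}p(\sigma)\frac{g(o)}{g(v)}\ge\frac{\lambda^{|\sigma|}p(\sigma)}{c_0}.$$

Let $X(\sigma)$ be the sum of $p(\pi)/r(\pi)$ over the complete open paths $\pi$ extending $\sigma$. Write $X$ for its value at the trivial path, so that $\mathbb EX=1$. Put $\eta=\sqrt\lambda$ and $Y=\sum_\sigma\eta^{|\sigma|}X(\sigma)^2$.

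Suppose that two complete paths $\pi,\pi'$ have longest common initial segment $\sigma$. If they meet again after $\sigma$, they cannot both be open. Otherwise they are both open with probability $r(\pi)r(\pi')/r(\sigma)$. Grouping the pairs according to $\sigma$, we obtain

$$\mathbb EY\le\frac{\eta}{\eta-1}\sum_\sigma\eta^{|\sigma|}\frac{p(\sigma)^2}{r(\sigma)}\le\frac{c_0\eta}{\eta-1}\sum_{k\ge0}\eta^{-k}=:c_1 .$$

Since $\mathbb EX^2\ge1$, and $Y=0$ whenever $X=0$, some outcome has $X>0$ and $Y\le c_1X^2$. For this outcome, keep the paths with $X(\sigma)>0$, and assign $\theta=X(\sigma)/X$ to the end of $\sigma$. Then $\theta(v)\le\sqrt{c_1}\,\lambda^{-|v|/4}$, and the middle equation of (1) holds at depths below $n$. The constants do not depend on $n$, so a limit gives an exponential tree. $\Box$

*Proof of Theorem 2.* Suppose first that $A$ has bandwidth $R$ and that $\Gamma\cap\Delta$ is disconnected. Taking $f$ in (3) to be the indicator of a finite set $F$ gives

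$$m(F)\le\kappa\sum_{i\in F,\ j\notin F,\ a_{ij}\ne0}\sqrt{m_im_j}.\tag{4}$$

In particular $V$ is infinite, since otherwise $F=V$ would give $m=0$.

Put $\delta=1/(2d)$ and $\mu(v)=\sum_u\delta^{\operatorname{dist}(u,v)}m_u$. Since $\sum_u\delta^{\operatorname{dist}(u,v)}\le2$, the function $\mu$ is bounded and positive. For each pair $i,j$ in (4), a shortest path from $i$ to $j$ in $G$ contains a vertex $z\in\partial F$. This vertex is within distance $R$ of both, so $m_i,m_j\le\delta^{-R}\mu(z)$. Each $z$ serves at most $4d^{2R}$ pairs. Hence $m(F)\le C_0\mu(\partial F)$, with $C_0$ independent of $F$.

Similarly, a shortest path from $v\in F$ to $u\notin F$ passes through $\partial F$. Thus

$$\mu(F)\le2m(F)+\sum_{z\in\partial F}\sum_{u\notin F}\sum_{v\in F}m_u\,\delta^{\operatorname{dist}(u,z)+\operatorname{dist}(z,v)}\le(2C_0+2)\,\mu(\partial F).$$

By Lemma 2, $G$ contains an exponential tree.

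For the converse, let $(T,\theta)$ be an exponential tree. We build the matrix in four steps. The construction has a parameter $\rho\in\{7,8\}$. The theorem uses $\rho=8$, and Remark 3 uses $\rho=7$.

*Step 1: weights.* Let $\nu(v)=\lambda^{|v|}\theta(v)\le c$, and fix an integer $L\ge8$ with $\lambda^L\ge9$. A vertex $v$ has at most $d^L$ descendants $L$ levels below it, and their total $\nu$-weight is $\lambda^L\nu(v)$. Call those with $\nu(w)\ge d^{-L}\nu(v)$ the *successors* of $v$. Their total weight $s(v)$ lies between $8\nu(v)$ and $\lambda^L\nu(v)$.

The *nodes* are $o$ and its iterated successors. Set $\omega(o)=1/(12c)$, and $\omega(w)=\rho\,\omega(v)\nu(w)/s(v)$ for each successor $w$ of a node $v$. The ratio $\omega/\nu$ does not increase from $v$ to $w$. Consequently

$$0<\omega\le\frac1{12},\qquad\sum_{w\text{ successor of }v}\omega(w)=\rho\,\omega(v),\qquad \frac{7}{(d\lambda)^L}\le\frac{\omega(w)}{\omega(v)}\le8.\tag{5}$$

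For each node $w$, choose a descending path of eight vertices in $T$ starting at $w$. These paths are disjoint. On the path of $w$, designate four *core* vertices $w_1,\dots,w_4$, except that for the root we designate only $o_2,o_4$. Give each core vertex $i$ its own *auxiliary* vertex $\hat\imath$ among the other vertices of the path. The vertices $w_1,w_2$ are on the *left side*, and $w_3,w_4$ are on the *right side*. The two sides are matched by the *pairs* $(w_1,w_3)$ and $(w_2,w_4)$.

*Step 2: a block-diagonal matrix.* For $0\le\tau\le1/4$ and $b=\sqrt{2-\tau^2}$, let

$$H(\tau)=\begin{bmatrix}3&b&\tau&0\\ b&1&0&\tau\\ \tau&0&3&-b\\ 0&\tau&-b&1\end{bmatrix}.$$

Change the sign of the fourth coordinate, and then take sums and differences of paired coordinates. This shows that $H(\tau)$ is orthogonally similar to the direct sum of the two matrices $\begin{bmatrix}3\pm\tau&b\\ b&1\mp\tau\end{bmatrix}$, whose determinants are $1\mp2\tau$. So $H(\tau)$ is positive definite, uniformly in $\tau$. Inverting the two summands gives

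$$(H^{-1})_{13}=\frac{\tau}{1-4\tau^2},\qquad(H^{-1})_{24}=\frac{-7\tau}{1-4\tau^2}.$$

On the core vertices of a node $w\neq o$, place $H(\tau_w)$, where $\tau_w\in(0,1/4]$ solves $\tau_w^2/(1-4\tau_w^2)=\omega(w)$. The product of the matrix entry and the inverse entry is then

$$\omega(w)\ \text{ at }(w_1,w_3),\qquad-7\omega(w)\ \text{ at }(w_2,w_4).\tag{6}$$

On $o_2,o_4$, place $\begin{bmatrix}1&\tau_o\\ \tau_o&1\end{bmatrix}$, where $\tau_o\in(0,1)$ solves $\tau_o^2/(1-\tau_o^2)=7\omega(o)$. The second part of (6) then holds for $o$ also.

If $w$ is a successor of $v$, multiply rows and columns $w_1,w_3$ by $\sqrt{\tau_v/\tau_w}$. The entry at $(w_1,w_3)$ becomes $\tau_v$, and the products (6) are unchanged. By (5), the scaling factors are bounded above and away from zero. The direct sum $K_0$ of the scaled blocks is therefore bounded and positive definite.

*Step 3: averaging.* Say that the node $v$ *owns* the pair $(v_2,v_4)$ and the pairs $(w_1,w_3)$ of its successors $w$. Every pair has exactly one owner. Let $n_v$ be the number of pairs owned by $v$.

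Index both sides by the pairs. The left-right block of $K_0$ is then $\bigoplus_v\tau_vI_{n_v}$. The pairs owned by $v$ lie in different summands of $K_0$, so the corresponding $n_v\times n_v$ left-right block $D_v$ of $K_0^{-1}$ is diagonal. By (5) and (6),

$$\operatorname{tr}D_v=(\rho-7)\,\omega(v)/\tau_v .$$

Every real symmetric matrix is orthogonally similar to one with constant diagonal, by the Schur–Horn theorem. Choose an orthogonal $O_v$ such that $O_v^TD_vO_v$ has constant diagonal. Let $O$ act as $\bigoplus_vO_v$ on each side, and put $K=O^TK_0O$.

The matrix $K$ is positive definite, and it is banded because $O$ and $K_0$ are. Its left-right block is still $\bigoplus_v\tau_vI_{n_v}$. At every pair $(i,j)$ owned by $v$,

$$(K^{-1})_{ij}=\frac{(\rho-7)\,\omega(v)}{n_v\tau_v}.\tag{7}$$

*Step 4: nonnegativity.* Choose $R_0\ge L+14$ that is at least the bandwidth of $K$, and put $M=\sqrt{\|K\|+1}$. For a core vertex $i$, let $N_i$ be the set of core vertices on its side within distance $R_0$, including $i$. For each *remaining* vertex $u$, neither core nor auxiliary, choose a $G$-neighbor $u^-$ that is closer to the set of core and auxiliary vertices. Put $\hat\imath$ on the side of $i$, and $u$ on the side of $u^-$. Define $A$ by

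$$x^TAx=x_{\rm core}^TKx_{\rm core}+\sum_{i\text{ core}}\Big(x_{\hat\imath}+M\sum_{j\in N_i}x_j\Big)^2+\sum_{u\text{ remaining}}\Big(x_u+\frac{x_{u^-}}{2d}\Big)^2 .$$

This matrix is banded over $G$. A negative entry $k_{ij}$ has $j\in N_i$, and so it is increased by at least $M^2$. Hence $A$ is entrywise nonnegative. Its nonzero off-diagonal entries within a side are at least $1/(2d)$.

The same-side core vertices of a node and of any successor are adjacent in $\Gamma$. So are $i,\hat\imath$ and $u,u^-$. Each side is therefore connected, and the edges between the sides are exactly the pairs. Thus $A$ is irreducible.

Finally, order the vertices as core, auxiliary, remaining. Then $A=Z^T(K\oplus I)Z$, where $Z$ is bounded and block lower triangular. Its diagonal blocks are $I$, $I$, and a matrix within $\sqrt d/(2d)$ of $I$ in norm. So $Z$ has a bounded inverse, whose first block row is $[I\ 0\ 0]$. It follows that $A$ is positive definite and that the core block of $A^{-1}$ is $K^{-1}$. For $\rho=8$, equation (7) shows that $q_{ij}>0$ on every edge of $\Gamma$ between the sides. $\Box$

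The mechanism is clearest when every node has eight successors and $\omega\equiv1/12$. A node other than the root then owns nine pairs. Before averaging, their inverse entries are $-7/3$ once and $1/3$ eight times. Afterwards all nine equal $1/27$. The two products (6) of each block have a negative sum, but the deficit is always passed to the next generation. This is a matrix version of the Ponzi schemes of Block and Weinberger [7].

For homogeneous networks the criterion takes a more familiar form.

**Corollary.** *Let $G$ be connected, locally finite and vertex-transitive. A common spanning tree exists for every doubly-nonnegative matrix banded over $G$ if and only if $G$ has subexponential growth.*

*Proof.* An exponential tree has at least $\lambda^k/c$ vertices at depth $k$, so it forces exponential growth. For the converse we adapt the argument of Furstenberg that Lyons [8] applied to Cayley graphs.

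Let $S_n$ be the sphere of radius $n$ about $o$. Under exponential growth, $|S_n|\lambda^{-n}\to\infty$ along a subsequence, for some $\lambda>1$. In a breadth-first tree of depth $n$, let $\theta(v)$ be the fraction of $S_n$ descending from $v$, and discard the vertices with $\theta=0$. Choose $u$ maximizing $\lambda^{|u|}\theta(u)$. Then

$$1\le\lambda^{|u|}\theta(u)\le\lambda^nd^{\,n-|u|}/|S_n|,$$

so $n-|u|\to\infty$ along the subsequence. The subtree rooted at $u$, with weights $\theta/\theta(u)$, satisfies (1) with $c=1$, apart from the middle equation at its last level. Move $u$ to $o$ by an automorphism and take a limit. $\Box$

Thus a common spanning tree always exists for matrices banded over $\mathbb Z^k$. It can fail over the lamplighter group, although that group is amenable. Without transitivity, growth is not the right criterion. For example, attach a complete binary tree of depth $n$ to the $n$th vertex of a ray. The resulting tree grows exponentially, but it has only one ray from each vertex and so contains no exponential tree.

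*Remark 1:* Theorem 2 concerns all matrices banded over $G$, rather than those with $\Gamma=G$. If $\Gamma$ is bipartite, then $\Gamma\subset\Delta$ however fast it branches. To see this, let $P$ be the $\pm1$ diagonal matrix of the two-coloring. Then $\beta I-PAP$ is entrywise nonnegative and irreducible, with norm less than $\beta$. By the Neumann series, $PQP$ is entrywise positive. In particular, the two-coloring rule of [2] holds for infinite trees.

We turn to the third question, where the degrees need not be bounded. For a locally finite $\Gamma$, define the *growth exponent* $h=\limsup_n n^{-1}\log|B_n|$, where $B_n$ is the ball of radius $n$ in $\Gamma$ about a fixed vertex $o$.

**Theorem 3.** *Let $A$ be doubly nonnegative with a locally finite graph of growth exponent $h$. If*

$$\kappa<\coth^2(h/4),$$

*where $\coth0=\infty$, then $\Gamma$ and $\Delta$ have a common spanning tree. In particular this holds if $\kappa h^2\le16$. Conversely, there is a constant $C_1$ such that for every $\varepsilon\in(0,1]$, some doubly-nonnegative matrix with a bounded-degree graph has $h\le\varepsilon$, $\kappa\le C_1/\varepsilon^2$, and no common spanning tree.*

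*Proof.* Suppose that $h<\infty$ and that $\Gamma\cap\Delta$ is disconnected. We use exponential weights in the manner of Combes and Thomas [9]. Take $m$ from Lemma 1, fix $t>h/2$, and put $f_i=e^{-t|i|}$, where now $|i|=\operatorname{dist}_\Gamma(o,i)$. Inequality (3) holds for this $f$: apply it to $(f-e^{-tn})_+$, whose differences are no larger than those of $f$, and let $n\to\infty$.

The vector $y_i=f_i\sqrt{m_i}$ is nonzero and square-summable. On an edge within a sphere, $f_i=f_j$. On an edge between consecutive spheres, $(f_i-f_j)^2=4\sinh^2(t/2)f_if_j$. The entries of $A$ between consecutive spheres form the matrix $(A-PAP)/2$, where $P=\operatorname{diag}((-1)^{|i|})$. Since $A$ is entrywise nonnegative, (3) becomes

$$\alpha\|y\|^2\le\sinh^2(t/2)\;y^T(A-PAP)y\le\sinh^2(t/2)\,(\beta-\alpha)\|y\|^2 .$$

Hence $\kappa\ge\coth^2(t/2)$. Letting $t$ decrease to $h/2$ proves the first assertion, and the second follows from $\coth x>1/x$.

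For the converse, fix the matrix $A$ constructed in Theorem 2 with $\rho=8$ and $G$ the binary tree. The implied constants below depend only on this matrix. Let $\ell\ge3$ be odd. Replace each edge $e=\{i,j\}$ of $\Gamma$ that lies within a side by a path $i=u_0,u_1,\dots,u_\ell=j$ on that side. For a vector $\tilde x$ on the enlarged vertex set, with restriction $x$ to $V$, define

$$\tilde x^T\tilde A\tilde x=x^TAx+\sum_{e=\{i,j\}}a_{ij}\Big[\ell\sum_{s=0}^{\ell-1}(\tilde x_{u_s}+\tilde x_{u_{s+1}})^2-(x_i+x_j)^2\Big].$$

The off-diagonal entries of $\tilde A$ are nonnegative, its graph is the subdivided graph, and $\|\tilde A\|=O(\ell)$.

On each path, let $z_s$ be the difference between the sequence $(-1)^s\tilde x_{u_s}$ and the linear interpolation of its end values $x_i$ and $-x_j$. The bracket equals $\ell\sum_s(z_s-z_{s+1})^2$. By the Cauchy–Schwarz inequality this is at least $\max_sz_s^2\ge\ell^{-1}\sum_sz_s^2$. The coefficients $a_{ij}$ in the sum are bounded below, by Step 4, and $\|\tilde x\|^2=O(\ell\|x\|^2+\|z\|^2)$. Therefore $\|\tilde x\|^2\le O(\ell)\,\tilde x^T\tilde A\tilde x$. So $\tilde A$ is doubly nonnegative, with condition number $O(\ell^2)$.

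Minimizing over the new coordinates gives $x^TAx$. Thus $A$ is the Schur complement of $\tilde A$ on $V$, and $\tilde A^{-1}$ restricts to $A^{-1}$ there. The edges between the sides are unchanged, so they still carry positive inverse entries.

These edges form a matching. A path of length $n$ in the subdivided graph therefore meets at most $2n/\ell+2$ vertices of $V$. Since $\Gamma$ has bounded degree, the growth exponent of the subdivided graph is $O(1/\ell)$. Choosing $\ell$ of order $1/\varepsilon$ completes the proof. $\Box$

*Remark 2:* A counterexample cannot be translation invariant. Let $V$ be a group with identity $e$, and suppose that $a_{gi,gj}=a_{ij}$ for all $g,i,j$. The component $U$ of $e$ in $\Gamma\cap\Delta$ is then a subgroup. If $U\neq V$, partition the matrices accordingly. Block inversion gives $A_{12}Q_{12}^T=-A_{11}S$, where $S=A_{11}^{-1}A_{12}Q_{22}A_{12}^TA_{11}^{-1}$ is positive semidefinite and nonzero. The $(e,e)$ entry is a faithful trace on the $U$-invariant operators on $\ell^2(U)$, so $(A_{11}S)_{ee}>0$. Thus $a_{ej}q_{ej}<0$ for some $j\notin U$, a contradiction.

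*Remark 3:* By Dempster's theorem [10], a finite positive definite matrix with a given graph is determined by the entries of its inverse on the diagonal and on the edges. Among positive definite matrices banded over a connected bounded-degree graph $G$, this uniqueness holds if and only if $G$ contains no exponential tree. Indeed, two distinct matrices with the same data satisfy (2) with equality, and the first half of the proof of Theorem 2 uses only (2) and bandedness. Conversely, take the matrix $A$ constructed with $\rho=7$, and let $J$ be the $\pm1$ diagonal matrix of the two sides. By (7), the distinct matrices $A$ and $JAJ$ have the same data.
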